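# Sharp Worst-Case Regret of Surrogate-Loss Policy Learning with an Unregularized Neural Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett and Kallus (2020) recast surrogate-loss policy learning as a conditional moment problem and solve it by a game against a neural critic. Their estimator, ESPRM, is meant to be efficient when the critic can represent the efficient instruments. We determine what this condition guarantees for the exact solution of the game, when the critic is a one-hidden-layer leaky ReLU network of width $m$ with unconstrained weights. For bounded, correctly specified problems of fixed dimension and $5\le m\le n^{1-\epsilon}$, the worst-case surrogate regret is of order $m\log n/n$. If also $m\ge\log^4n$, the worst-case true regret is of order $\sqrt{m\log n/n}$. The lower bounds hold for a one-parameter logistic regression, depending on $n$ and $m$, on which empirical risk minimization has surrogate regret $O_p(1/n)$. We also give one fixed distribution, with classification weights not bounded away from zero, on which no width sequence $6\le m\le n^{1-\epsilon}$ makes ESPRM root-$n$ consistent. Finally, on a finite context space, a critic class with free output scale and bias is efficient for all the instruments it contains only if its closure is a linear space.

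## 1 Introduction

A treatment rule learned from past records can only be as good as the use it makes of a limited sample. A hospital choosing between two therapies, for example, cannot rerun its history to reduce noise. It therefore matters which of two consistent learning methods extracts more from the same data.

A standard approach turns each record into a weighted classification example and minimizes a convex surrogate loss (Zhao et al., 2012; Jiang et al., 2019). Bennett and Kallus (2020) observed that this empirical risk minimizer (ERM) can be wasteful. Correct specification implies a conditional moment restriction, and ERM enforces only a few of its consequences. They identify the efficient instruments and propose ESPRM, in which a neural critic searches for violated moments. They argue informally that ESPRM should be nearly efficient if the critic approximates those instruments, and they show that efficiency gives surrogate regret $O_p(1/n)$ with the best constant.

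We ask how much of the informal step can be made into a theorem. We grant it known scores, correct specification, exact optimization, and a critic class that contains the efficient instruments exactly. A uniform convergence argument then bounds the surrogate regret by a multiple of $m\log n/n$, where $m$ is the critic's width (Theorem 1). One might expect a finer analysis to replace $m\log n$ by the number of policy parameters.

Our main result is that neither $m$ nor $\log n$ can be removed, at any width $5\le m\le n^{1-\epsilon}$ (Theorem 2). ESPRM can thus lose a factor of $n^{1-\epsilon}$ to the method it was designed to improve. The cause is that the critic has a limited number of neurons and spends them where they earn the most. Fitting noise earns about $\log n$ per neuron. The critic therefore ignores an instrument that needs $m$ neurons until the corresponding moment is violated by about $\sqrt{m\log n}$ standard errors.

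The hard distribution in Theorem 2 changes with $n$. Theorem 3 shows that a logarithmic loss persists at a fixed distribution if the classification weights may be arbitrarily small. Theorems 4 and 5 treat general nonlinear critics and interpolating critics.

All of these results concern the min-max estimator as defined. The critics in our lower bounds have very large weights, and we make no claim about norm-constrained critics or early-stopped training.

### 1.1 Setting and Assumptions

We observe $n$ independent copies of a context $X\in\mathbb R^p$, a treatment $T\in\{-1,1\}$ and an outcome $Y=Y(T)$. A known score $\psi$ satisfies $\mathbb E[\psi\mid X]=\tau(X):=\mathbb E[Y(1)-Y(-1)\mid X]$. Policies have the form $\operatorname{sign}(g_\theta)$, where $g_\theta=g_0+\theta^\top h$ for known $g_0,h$, and $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$. With $l(g,s)=2\log(1+e^g)-(s+1)g$, the policy value and the surrogate risk are
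$$J(\theta)=\mathbb E[\psi\operatorname{sign}g_\theta(X)],\qquad L(\theta)=\mathbb E[|\psi|\,l(g_\theta(X),\operatorname{sign}\psi)].$$
We write $\mathrm{Regret}_J(\theta)=\mathbb E|\tau(X)|-J(\theta)$ and $\mathrm{Regret}_L(\theta)=L(\theta)-\min_\Theta L$. Differentiating the weighted loss in $g$ gives the residual
$$\rho(\theta)=|\psi|\tanh(g_\theta(X)/2)-\psi .$$

**Assumption 1 (Bounded, Correctly Specified Problem).** Some $\theta^*\in\Theta$ satisfies $\mathbb E[\rho(\theta^*)\mid X]=0$. For a constant $B\ge1$ and a function $0<w\le1$, we have $|g_\theta|\le B$ for all $\theta\in\Theta$ and $w(X)/B\le|\psi|\le w(X)$.

Our examples are randomized experiments of the following kind, which we call *sign models*. Draw $S\in\{-1,1\}$ with $\mathbb E[S\mid X]=\tanh(g_{\theta^*}(X)/2)$. Let $T$ be an independent fair sign, and set $Y(\pm1)=\pm w(X)S/2$. The inverse-propensity and doubly robust scores both equal $\psi=w(X)S$, and the surrogate is correctly specified. When $w\equiv1$, this is ordinary logistic regression and ERM is maximum likelihood.

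### 1.2 Efficiency and the ESPRM Estimator

The efficient instruments (Chamberlain, 1987; Newey, 1993) are the coordinates of
$$f^*(x)=\frac{\mathbb E[\nabla_\theta\rho(\theta^*)\mid X=x]}{\mathbb E[\rho(\theta^*)^2\mid X=x]}.$$
In a sign model, $f^*=h/(2w)$.

Write $f_i=f(X_i)$ for any function $f$. Given a critic class $\mathcal F$ and a pilot estimate $\tilde\theta\in\Theta$, let $\omega_i=\rho_i(\tilde\theta)^2$ and
$$U(\theta,f)=\sum_{i=1}^n\big(2\rho_i(\theta)f_i-\omega_if_i^2\big),\qquad Q(\theta)=\sup_{f\in\mathcal F}U(\theta,f).$$
This is the ESPRM objective after multiplying by $n$ and rescaling $f$. An *ESPRM estimate* is any minimizer $\hat\theta$ of $Q$ over $\Theta$. It is a *fixed point* if $\hat\theta=\tilde\theta$, which is the target of repeatedly updating the pilot.

Except in Section 4, we use the architecture from the experiments of Bennett and Kallus (2020). For a fixed $\alpha\in(0,1)$,
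$$\mathcal F=\mathcal F_m=\Big\{c+\sum_{j=1}^ma_j\varphi(v_j^\top x+b_j)\Big\},\qquad\varphi(z)=\max(z,\alpha z),$$
with all weights unconstrained.

**Assumption 2 (Realizable Instruments).** For every $\delta\in\mathbb R^d$, the function $\delta^\top f^*$ agrees almost surely with a member of $\mathcal F_m$.

### 1.3 Related Work

ESPRM adapts DeepGMM, for which Bennett et al. (2019) prove consistency. The closest later work is Bennett and Kallus (2023). They note that efficiency of these estimators had not been established, and they prove it for suitably regularized variants. Our results show that approximation of the instruments cannot by itself take the place of regularization.

Dikkala et al. (2020) bound the error of a related minimax estimator by the critical radii of the hypothesis and critic classes. Theorem 1 is a bound of that type, and its proof is routine. Their discussion of optimality appeals to nonparametric regression, where the problem itself is hard. We know of no earlier result showing that the critic's full complexity is paid on a problem with a parametric solution.

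For linear critic classes of growing dimension $k$, GMM is efficient under regularity conditions when $k$ grows slowly (Donald et al., 2003). Its many-moment bias, typically of order $k/n$ (Newey and Smith, 2004), adds order $(k/n)^2$ to the squared error. The loss in Theorem 2 is much larger and has a different cause.

The divergence of maximized criteria over unidentified nonlinear classes goes back to Hartigan (1985). Fukumizu (2003) obtained $\log n$ growth for neural network likelihood ratios. We use this effect, together with long runs as in Erdős and Rényi (1970), to locate the *minimizer* of the criterion. The last step in the proof of Theorem 3 is a weak-instrument calculation in the style of Staiger and Stock (1997). The proof of Theorem 4 approximates a rotation by many projections, a device due to von Neumann (1932).

## 2 The Worst-Case Regret of ESPRM

In this section we bound the regret from above and show that the bound is attained. Proofs are in the appendix.

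### 2.1 What Realizable Instruments Guarantee

**Theorem 1 (Regret Upper Bound).** Suppose Assumptions 1 and 2 hold and $n\ge2$. There is a constant $C$, depending only on $B$, such that with probability at least $1-2/n$, every ESPRM estimate with every pilot satisfies
$$\mathrm{Regret}_L(\hat\theta)\le C\frac{(mp+d)\log n}{n},\qquad\mathrm{Regret}_J(\hat\theta)\le C\sqrt{\frac{(mp+d)\log n}{n}}.$$

### 2.2 A Matching Lower Bound

**Theorem 2 (Regret Lower Bound).** Fix $\epsilon\in(0,1)$ and widths $5\le m=m_n\le n^{1-\epsilon}$. For each large $n$ there is a sign model with $p=d=1$ and $w\equiv1$ that satisfies Assumptions 1 and 2, with $B$ depending only on $\epsilon$. For an absolute constant $c>0$, these models have the following properties.

1. With probability tending to one, every ESPRM estimate with every pilot satisfies
$$\mathrm{Regret}_L(\hat\theta)\ge c\,\frac{m\log n}{n}.$$
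2. If $m\ge\log^4n$, then with probability at least $1/2-o(1)$, every such estimate satisfies
$$\mathrm{Regret}_J(\hat\theta)\ge c\sqrt{\frac{m\log n}{n}}.$$
3. ERM has $\mathrm{Regret}_L=O_p(1/n)$, and has $\mathrm{Regret}_J=0$ with probability tending to one.

Because it holds for all pilots at once, the theorem covers two-step estimates, iterated estimates, fixed points, and the oracle choice $\tilde\theta=\theta^*$.

The construction uses four kinds of contexts. About $m$ *signal* contexts carry almost all the information, with a feature $h$ that alternates in sign. Many rare *decoys* carry none, but by chance some of them show only one label. Five common *guards* surround the signal contexts, and one rare *probe* lies far away. We show that a near-optimal critic leaves at most two kinks near the signal contexts, too few to follow the alternation. The direction in which $Q$ decreases is then decided by the noise at the probe.

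### 2.3 True Regret and Surrogate Regret

The true regret in part 2 exceeds even the $O(n^{-1/2})$ that direct welfare maximization guarantees here without any specification assumption (Kitagawa and Tetenov, 2018).

Part 2 and Theorem 1 also show that the inequality $\mathrm{Regret}_J\le\mathrm{Regret}_L$, stated as Theorem 3 of Bennett and Kallus (2020), cannot hold in general. The calibration function of the logistic loss (Bartlett et al., 2006) is quadratic near zero, so a square root is needed. We do not use that inequality.

## 3 Failure of Root-$n$ Consistency at a Fixed Distribution

Efficiency is usually studied at a fixed distribution, with a critic that grows at a well-chosen rate. Theorem 2 leaves open whether some such rate works. The next result rules out all growth rates up to $n^{1-\epsilon}$.

**Theorem 3 (No Width Gives the Parametric Rate).** There is a single sign model with $p=d=1$ that satisfies Assumption 1, satisfies Assumption 2 for every $m\ge6$, and on which ERM is efficient, with the following property. Let $\epsilon\in(0,1)$ and $6\le m_n\le n^{1-\epsilon}$. Let $\hat\theta$ be an ESPRM estimate with a consistent pilot, or a fixed point. Then, for an absolute constant $c>0$ and with probability tending to one,
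$$(\hat\theta-\theta^*)^2\ge c\,\epsilon\frac{\log n}{n}\qquad\text{and}\qquad\mathrm{Regret}_L(\hat\theta)\ge c\,\epsilon\frac{\log n}{n}.$$

By Theorem 1, this rate is exact for bounded widths. The example has bounded outcomes, propensity $1/2$, and a positive Hessian at an interior optimum, so it meets the assumptions of Bennett and Kallus (2020). Unlike in Theorem 2, the conditional variance of the residual is not bounded away from zero. The context has heavy tails, and $w$ decays very quickly along them.

## 4 Other Critic Classes

### 4.1 Realizability Suffices Only for Linear Classes

One may hope that another depth or activation function restores efficiency. Let $X$ have full support on a finite set $\mathcal X$. Let $\mathcal F\subset\mathbb R^{\mathcal X}$ be nonempty and closed under scalar multiplication and under adding constants, as is any network class with an unconstrained output layer.

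For nonzero $h\in\mathcal F$, let $P_h$ be the sign model with $w\equiv1$, $g_\theta=\theta h$, $\Theta=[-1,1]$ and $\theta^*=0$. Its efficient instrument $h/2$ belongs to $\mathcal F$. We call an estimator efficient at $P_h$ if it differs from the maximum likelihood estimator by $o_p(n^{-1/2})$.

**Theorem 4 (Efficiency Characterizes Linearity).** ESPRM with critic class $\mathcal F$ and a consistent pilot is efficient at every $P_h$ if and only if the closure of $\mathcal F$ is a linear subspace.

For example, suppose $\mathcal F$ spans $\mathbb R^{\mathcal X}$ but its signs do not shatter $\mathcal X$. Then its closure is not linear. This applies to every fixed fully connected leaky ReLU architecture with at least one hidden layer, once $\mathcal X$ is large enough.

### 4.2 Interpolating Critics

At the other extreme, a critic may fit arbitrary values on the sample. This holds for $\mathcal F_m$ when $m\ge n$ and the $X_i$ are distinct.

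**Theorem 5 (Sign Reversal).** Let $g_\theta=\theta^\top h$. Suppose all $\psi_i\ne0$ and $\mathcal F$ fits arbitrary values at $X_1,\dots,X_n$. If $\hat\theta$ is a fixed point in the interior of $\Theta$, then $-\hat\theta$ maximizes the *unweighted* logistic likelihood of the labels $\operatorname{sign}\psi_i$ given $h(X_i)$.

When $|\psi|\equiv1$, any such fixed point reverses every strict decision of the maximum likelihood policy. We do not claim that iterating the pilot converges to one.

## 5 Conclusion

Under our boundedness assumptions, representing the efficient instruments guarantees the exact ESPRM estimator a surrogate regret of order $m\log n/n$, and no better order, for widths $5\le m\le n^{1-\epsilon}$. The conditional moment formulation of Bennett and Kallus (2020), and the gains it makes possible, are unaffected. A proof that a neural critic realizes those gains must use more than approximation power, such as regularization, sample splitting, or the behavior of the training algorithm.

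## Appendix A: Omitted Proofs

We begin with three lemmas.

**Lemma 1.** Let $\xi_1,\dots,\xi_n$ be independent and centered with $|\xi_i|\le2$, and let $V\subset\mathbb R^n$ be a subspace of dimension $k$. With probability at least $1-e^{-x}$, every $v\in V$ satisfies $\langle\xi,v\rangle^2\le32(2k+x)\|v\|^2$.

*Proof.* The supremum of $\langle\xi,v\rangle$ over the unit sphere of $V$ is at most twice the maximum over a $1/2$-net of size at most $5^k$. At each net point, Hoeffding's inequality gives $\mathbb P(\langle\xi,v\rangle>s)\le e^{-s^2/8}$. ∎

Let $\mathcal S_k$ be the continuous piecewise affine functions on $\mathbb R$ with at most $k$ *knots*, meaning points where the slope changes.

**Lemma 2.** For $p=1$, we have $\mathcal F_m\subset\mathcal S_m$, and every member of $\mathcal S_{m-1}$ agrees on the sample with a member of $\mathcal F_m$.

*Proof.* Each neuron has at most one knot. Conversely, $(1-\alpha)(x-b)_+=\varphi(x-b)-\alpha(x-b)$. One further neuron, with its knot outside the range of the sample, supplies the linear part. ∎

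Call $f\in\mathcal F_m$ a *best response* at $\theta$ if $U(\theta,f)\ge Q(\theta)-n^{-2}$.

In the examples for Theorems 2 and 3, $\Theta=[-1,1]$ and $h$ takes values in $\{-1,0,1\}$, with $g_0=0$ and $w=1$ wherever $h\neq0$. We reparametrize by $t=\tanh(\theta/2)$, so that $|t|<1/2$. Wherever $g_0=0$, we have $\rho_i(t)=w_i(th_i-S_i)$, and $\omega_i/w_i^2\in[1/4,9/4]$ for every pilot. Put $\Phi(f)=\sum_ih_if_i$.

**Lemma 3.** (i) Let $f$ be a best response, and suppose $f+s\zeta\in\mathcal F_m$ for all real $s$. Then
$$\Big|\sum_i(\rho_i-\omega_if_i)\zeta_i\Big|\le n^{-1}\Big(\sum_i\omega_i\zeta_i^2\Big)^{1/2}.$$
(ii) In these examples, if $\Phi$ has a positive infimum over best responses at $t_1$, then every minimizer of $Q$ is at most $t_1$. If it has a negative supremum, every minimizer is at least $t_1$.

*Proof.* For (i), maximize the quadratic $s\mapsto U(\theta,f+s\zeta)$. For (ii), take the supremum over best responses in $Q(t)\ge U(t_1,f)+2(t-t_1)\Phi(f)$. ∎

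### Proof of Theorem 1

Constants depend only on $B$. By Assumption 1, $cw_i^2\le\rho_i(\theta)^2\le4w_i^2$ for all $\theta$, and $f^*=\kappa h/w$ for a function $c\le\kappa\le C$. Write $\|f\|_w^2=\sum_iw_i^2f_i^2$.

Condition on the contexts. The neurons have at most $(n+1)^{m(p+1)}$ joint sign patterns on the sample. For each pattern, the vectors $(w_if_i)_i$ lie in a subspace of dimension at most $m(p+1)+1$. Apply Lemma 1 to $\xi_i=\rho_i(\theta^*)/w_i$ and take a union bound. With probability at least $1-1/n$,
$$\Big|\sum_i\rho_i(\theta^*)f_i\Big|\le\sqrt\Lambda\,\|f\|_w\quad\text{for all }f\in\mathcal F_m,\qquad\Lambda=Cmp\log n.$$
Hence $Q(\hat\theta)\le Q(\theta^*)\le C\Lambda$ for every pilot.

Let $v=g_{\hat\theta}-g_{\theta^*}$ and $V=\sum_iv_i^2$. By Assumption 2, $f=\kappa v/w$ is an available critic. It satisfies $\|f\|_w^2\le CV$ and $\sum_i(\rho_i(\hat\theta)-\rho_i(\theta^*))f_i\ge cV$. For every $s>0$, therefore,
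$$C\Lambda\ge U(\hat\theta,sf)\ge2s\big(cV-C\sqrt{\Lambda V}\big)-Cs^2V.$$
Taking $s$ to be a small constant gives $V\le C\Lambda$.

The functions $\delta^\top h$ bounded by $2B$ have a $1/n$-net in the supremum norm of size at most $(1+4Bn)^d$. Bernstein's inequality on this net shows that, with probability at least $1-1/n$, all of them satisfy $n\mathbb Ev^2\le2\sum_iv_i^2+Cd\log n$. Thus $\mathbb Ev^2\le C(mp+d)\log n/n$.

Correct specification and $l''\le1/2$ give $\mathrm{Regret}_L\le\mathbb Ev^2/4$. Also $|\tau|\le|g_{\theta^*}|/2$, and a wrong decision requires $|g_{\theta^*}|\le|v|$. Hence $\mathrm{Regret}_J\le\mathbb E|v|\le(\mathbb Ev^2)^{1/2}$. ∎

### Proof of Theorem 2

**Construction.** Let $A\ge16$ be an absolute constant, chosen in Step 3. Put
$$\lambda=\log n,\quad K=m-4,\quad N=\frac n{\max(4K,\lambda^4)},\quad M=\lceil mn^{\epsilon/2}\rceil,\quad q=e^{-\epsilon/(8A)}.$$
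Let $\Delta=\sqrt{\lambda/N}$ and $t^*=\Delta/2$. Throughout, $n$ is large, so $N\ge n^\epsilon/4$. The context has the following atoms.

| Type | Location | Mass of each | $h$ | $g_0$ |
|---|---|---|---|---|
| Decoy | $x_j=n^{-5j}$, $1\le j\le M$ | $A\lambda/n$ | $0$ | $\log\frac q{1-q}$ |
| Guard | $1,2,3,4,5$ | one fifth of the remainder | $0$ | $0$ |
| Signal | $3+\frac j{K+1}$, $1\le j\le K$ | $N/n$ | $(-1)^j$ | $0$ |
| Probe | $n^2$ | $N/(n\lambda^2)$ | $1$ | $0$ |

The signal atoms have total mass at most $1/4$. The decoys and the probe have total mass $o(1)$. On the support, $f^*=h/2$ agrees with a spline whose knots are $3,4,5$ and the signal atoms. That is $m-1$ knots, so the construction in Lemma 2 gives Assumption 2.

Below, $C$ and $c$ denote absolute constants, while $C_A$ may depend on $A$ and $\epsilon$. For an interval $I$, let $\sum_I$ denote the sum over $X_i\in I$. Let $|f|_I^2=\sum_If_i^2$, and let $U_I(f)$ be the corresponding part of $U(t,f)$.

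With probability tending to one, the following all hold.

* **(E1)** Every atom's count is within a factor of 2 of its mean. This follows from Chernoff's bound and $A\ge16$.
* **(E2)** At least $mn^{\epsilon/4}/2$ decoys are *pure*, meaning that all their labels are $+1$. Given counts satisfying (E1), decoys are independently pure with probability at least $q^{2A\lambda}=n^{-\epsilon/4}$.
* **(E3)** Over any $r$ consecutive signal atoms, $|\sum h_i|\le N+C\sqrt{rN\lambda}$. The mean is at most $N$ in absolute value, and Bernstein's inequality applies.
* **(E4)** For every interval $I$ and affine $\ell$, $|\sum_I\rho_i(t^*)\ell_i|\le C\sqrt\lambda\,|\ell|_I$. This is Lemma 1 for at most $n^2$ subspaces of dimension at most 2.
* **(E5)** The sum $\Xi$ of $\rho_i(t^*)$ over the probe satisfies $|\Xi|\ge\sqrt N\lambda^{-5/4}$. Indeed, if $\nu$ is the probe's count, then $\Xi/\sqrt\nu$ is asymptotically standard normal. In particular $\mathbb P(\Xi>0)\to1/2$.

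Work on this event. Fix any pilot and any $t$ with $|t-t^*|\le\Delta$. All bounds below are uniform in these choices.

**Step 1: each affine piece earns at most order $\lambda$.** We claim there is an absolute $C_0\ge1$ such that, if a spline $f$ has $k$ knots in the interior of $I$, then
$$\Big|\sum\nolimits_I\rho_i(t)f_i\Big|\le C_0\sqrt{(k+1)\lambda}\;|f|_I.\tag{1}$$
By Cauchy–Schwarz over the pieces, it suffices to treat an affine $\ell$. Since $\rho_i(t)=\rho_i(t^*)+(t-t^*)h_i$, by (E4) it suffices to prove $|\sum_Ih_i\ell_i|\le C\sqrt N|\ell|_I$.

The probe contributes at most $\sqrt\nu\,|\ell|_I$. Suppose $I$ contains $r\ge1$ signal atoms, on which $|\ell|$ has maximum $H$. Summation by parts and (E3) bound their contribution by $3H(N+C\sqrt{rN\lambda})$. The atoms are equally spaced, so $|\ell|\ge H/2$ on at least $r/4$ of them, and $|\ell|_I^2\ge crNH^2$. As $N\ge\lambda$, this proves (1).

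Since $\omega_i\ge1/4$ on $[1,\infty)$, a spline with $k$ knots in $(1,\infty)$ satisfies
$$U_{[1,\infty)}(f)\le4C_0^2(k+1)\lambda.\tag{2}$$

**Step 2: a best response is small where it has few knots.** From now on, $f$ is a best response at $t$. We claim that for any $a$, if $f$ has $k$ knots in $(a,\infty)$, then
$$|f|^2_{(a,\infty)}\le C_A(k+1)\lambda.\tag{3}$$
Let $b$ be the third largest knot in $(-\infty,a]$, or $b=-\infty$ if there are fewer than three. There is a spline in $\mathcal S_{m-1}$ that equals $f$ up to $b$ and vanishes at all later sample points. For finite $b$ it drops at least three knots and adds two, and for $b=-\infty$ it is zero.

By Lemma 2 and near-optimality, $U_{(b,\infty)}(f)\ge-n^{-2}$. The interval $(b,\infty)$ contains at most $k+2$ knots, and every $\omega_i\ge1/C_A$. Now (1) gives (3).

In particular $|f|_{\mathbb R}^2\le C_Am\lambda$, so all $|f_i|\le\sqrt n$.

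**Step 3: a best response has at most three knots in $(1,\infty)$ and at most two in $[2,\infty)$.** Let $k$ be the number of knots in $(1,\infty)$, and suppose the claim fails. There are two cases.

* If $k=3$, no knot lies in $(1,2)$. Let $\ell$ be the affine function equal to $f$ on $[1,2]$.
* If $k\ge4$, let $\ell$ be the constant $f(1)$.

We first remove these $k$ knots. Let $b_1<b_2$ be the last two knots in $(0,1]$. Let $\zeta$ equal $0$ up to $b_1$, equal $\ell$ from $b_2$ on, and interpolate linearly in between. If there are fewer than two such knots, take $\zeta=\ell$ and $b_1=0$. Define
$$f^{(1)}=(f-\zeta)\mathbf 1\{x\le1\}.$$
This function is continuous and vanishes on $[1,\infty)$. Its knots are knots of $f$ in $(-\infty,1]$, except for a possible new knot at $1$ in the second case. So it has at most $m-k'$ knots, where $k'=\max(3,k-1)$.

By (3), $|f|^2_{(b_1,\infty)}\le C_Ak\lambda$. Each guard has at least $cn$ observations, so
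$$\sup_{[0,1]}|\zeta|\le3\max(|f(1)|,|f(2)|)\le C_A\sqrt{k\lambda/n}.$$
The interval $I=(b_1,1)$ contains only decoys, hence $o(n)$ observations, and so $|\zeta|_I^2=o(k\lambda)$. Using (1) and $\omega_i\le4$,
$$|U_I(f^{(1)})-U_I(f)|\le2C_0\sqrt{2\lambda}\,|\zeta|_I+8|f|_I|\zeta|_I+4|\zeta|_I^2=o(k\lambda).$$
Together with (2), this gives
$$U(t,f^{(1)})\ge U(t,f)-6C_0^2k\lambda.\tag{4}$$

Next we spend the freed knots on decoys. Put $\beta=2(1-q)$. At a pure decoy with $N_j$ observations, $\rho_i=-\beta$ and $\omega_i=\beta^2$. A critic value $z$ there contributes $N_j(1-(1+\beta z)^2)$. If $|z|\le1/(2\beta)$, resetting it to $-1/\beta$ gains at least $N_j/4\ge A\lambda/8$.

Since $|f^{(1)}|^2_{\mathbb R}\le C_Am\lambda$, at most $C_Am$ decoys have $|f^{(1)}|>1/(2\beta)$. By (E2), we can therefore reset $s=\lfloor(k'-1)/2\rfloor\ge k/5$ pure decoys with this gain. To reset decoy $j$, add a multiple of
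$$e_j(x)=\begin{cases}x/x_j,&x\le x_j,\\(2-x/x_j)_+,&x>x_j.\end{cases}$$
This function has two knots and equals 1 at $x_j$. It vanishes at larger atoms and is at most $n^{-5}$ at smaller atoms. The multiples are bounded by $C_A$, so the effects on other atoms change $U$ by $o(1)$ in total.

The resulting spline $f^{(2)}$ has at most $m-k'+2s\le m-1$ knots. By (4),
$$U(t,f^{(2)})\ge U(t,f)+\big(A/40-6C_0^2\big)k\lambda-o(1).$$
Take $A=280C_0^2$, which is legitimate because $C_0$ does not depend on $A$. By Lemma 2, this contradicts that $f$ is a best response.

**Step 4: the probe determines the sign of $\Phi(f)$.** By Step 3 and (3),
$$F:=\max_{j\in\{2,3,4,5\}}|f(j)|\le C_A\sqrt{\lambda/n}.$$
If $b\in(3,4)$ is a knot, at most one other knot lies in $[2,\infty)$. So $f$ is affine on $[2,b]$ or on $[b,5]$, and $|f(b)|\le3F$. On $[3,4]$, therefore, $|f|\le3F$ and $f$ has total variation at most $18F$. By summation by parts, (E3) and $N\le n/\lambda^4$, the signal atoms contribute to $\Phi(f)$ at most
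$$CF\big(N+\sqrt{n\lambda}\big)\le C_A\big(\sqrt N\lambda^{-3/2}+\lambda\big)=o(|\Xi|)$$
in absolute value.

Take a neuron $u(x)=\varphi(vx+b)$ of $f$. We may assume $v\ne0$, since a constant neuron can be absorbed into the bias and replaced by one with output weight zero. The function
$$\zeta=\frac{u-u(0)}{u(n^2)-u(0)}$$
equals 1 at the probe and is at most $5/(\alpha n^2)$ in absolute value at all other atoms. Lemma 3(i) and $|f_i|\le\sqrt n$ give
$$f(n^2)\sum_{X_i=n^2}\omega_i=\Xi+\nu(t-t^*)+o(1)=(1+o(1))\,\Xi,$$
because $\nu\Delta\le2\sqrt N\lambda^{-3/2}$. The probe contributes $\nu f(n^2)$ to $\Phi(f)$, and $\omega_i\le9/4$ there. Hence
$$\operatorname{sign}(\Xi)\,\Phi(f)\ge|\Xi|/3.$$

**Step 5: regret.** Apply Lemma 3(ii) at $t^*\mp\Delta$. If $\Xi>0$ then $\hat t\le t^*-\Delta<0$, and if $\Xi<0$ then $\hat t\ge t^*+\Delta$. Since $l''$ is bounded below on $[-1,1]$,
$$\mathrm{Regret}_L(\hat\theta)\ge c\,\mathbb P(h\ne0)\Delta^2\ge cK\lambda/n.$$
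As $K\ge m/5$, part 1 follows.

If $\Xi>0$, the policy is wrong wherever $h\ne0$, so $\mathrm{Regret}_J\ge2t^*KN/n$. When $m\ge\lambda^4$ we have $N=n/(4K)$, and this bound equals $\frac12\sqrt{K\lambda/n}$. This is part 2.

ERM estimates $t^*$ by the average of $h_iS_i$ over $h_i\ne0$, clipped to the parameter range. Its error is $O_p((KN)^{-1/2})=o_p(t^*)$, and $\mathbb P(h\ne0)\le2KN/n$. This gives part 3. ∎

### Proof of Theorem 3

**Construction.** Let $X$ be integer-valued, with $\mathbb P(X=0)=1/4$ and $\mathbb P(X=1)=\mathbb P(X=-1)=1/8$. Spread the remaining mass over $|j|\ge2$ in proportion to $1/(|j|\log^2|j|)$. Set $h(0)=-1$, $h(\pm1)=1$, and $h=0$ elsewhere. Let $g_0=0$, $\theta^*=1/2$, and
$$w(j)=1\quad(|j|\le1),\qquad w(j)=\exp(-e^{j^2})\quad(|j|\ge2).$$
Then $f^*=h/2$ has five knots. Its slope changes sum to zero, so the linear terms in Lemma 2 cancel and $f^*\in\mathcal F_5$ on all of $\mathbb Z$. ERM uses the instrument $h$, so it is efficient.

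Put $\lambda=\log n$, $\gamma=\epsilon/40$, $\Delta^2=\gamma\lambda/(40n)$, and
$$R_0=\lceil\log\lambda\rceil,\quad R_1=R_0+6,\quad R_2=\lceil mn^\gamma\rceil,\quad R_3=\lceil mn^{20\gamma}\rceil.$$
For large $n$,
$$k\,w(k)\le n^{-10}w(j)\qquad\text{whenever }k>j\ge R_0.\tag{5}$$

Fix a pilot and $|t-t^*|\le\Delta$. Let $N_j$ be the count at $j$. For sampled atoms, put
$$Z_j=\frac{\sum_{X_i=j}\rho_i(t)}{w(j)\sqrt{N_j}},\qquad y_j=\sqrt{N_j}\,w(j)f(j).$$
An atom with $|j|\ge2$ contributes $2Z_jy_j-y_j^2\le Z_j^2$ to $U$. Given the counts, these $Z_j$ are independent normalized sums of fair signs, and they do not depend on $t$. An atom with $|j|\le1$ contributes at most $4Z_j^2$.

With probability tending to one, the following hold.

* **(F1)** $N_j\ge n^{\epsilon/4}$ for all $|j|\le R_3$.
* **(F2)** More than $2m$ indices in $(R_1,R_2]$ have $Z_j^2\ge\gamma\lambda$. At least $m$ indices in $(R_1,R_3]$ have $Z_j^2\ge20\gamma\lambda$.
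* **(F3)** $\sum_{2\le|j|\le R_2+1}(Z_j^2-3\gamma\lambda)_+\le m$.
* **(F4)** $4\sum_{|j|\le R_1}Z_j^2\le\gamma\lambda/4$ for all $|t-t^*|\le\Delta$.

Here (F1) is Chernoff's bound. For (F2), the tail of a normalized sum of $N$ fair signs is asymptotic to the Gaussian tail at points $o(N^{1/6})$ (Feller, 1968, §VII.6). So, given (F1), $\mathbb P(Z_j^2\ge a\lambda)=n^{-a/2+o(1)}$ for fixed $a>0$. For (F3), Hoeffding's inequality bounds the expectation by $CR_2n^{-3\gamma/2}=o(m)$. In (F4), the left side is at most $O_p(R_1)+8n\Delta^2=o_p(\lambda)+\gamma\lambda/5$.

Work on this event, and let $f$ be a best response at $t$. Since $\sum Z_j^2\le4n$ and $U(t,f)\ge-n^{-2}$, we have $\sum y_j^2\le Cn$. So $w|f|\le C\sqrt n$ at all sampled atoms. Call a change $e$ in the critic *negligible* if $w|e|=O(n^{-8})$ at the atoms concerned. It changes $U$ by $o(1)$ whenever $\sum y_j^2=O(n)$.

We use two consequences of (5), and their mirror images, for $R_0\le j\le R_3$.

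* **(a)** The one-knot spline $e_j(x)=Z_j(x-j+1)_+/(w(j)\sqrt{N_j})$ has $y_j=Z_j$. At all other atoms, $w|e_j|\le n^{-10}$.
* **(b)** The affine function agreeing with $f$ at $j-1$ and $j$ has slope $O(\sqrt n/w(j))$. It is negligible at all atoms beyond $j$.

**Step 1: $f$ has a knot $b_0$ with $|b_0|\ge R_2$.** Summing $m-1$ of the splines $e_j$ gives $Q(t)\ge20\gamma(m-1)\lambda-1$, by (F2) and Lemma 2.

Suppose all knots lie in $(-R_2,R_2)$. By (b), $f$ is negligible at $|j|\ge R_2+2$. It is also negligible at $R_0<j\le R_2+1$ unless $(j-2,j)$ contains a knot, and symmetrically on the left. There are at most $2m$ exceptions. By (F3) and (F4),
$$U(t,f)\le\gamma\lambda/4+6\gamma m\lambda+m+1,$$
which contradicts near-optimality.

The neuron at $b_0$ is affine with nonzero slope on $[-R_2,R_2]$. By changing its output weight and the output bias, we can add any affine function to the network. If that function has slope $s$, the error vanishes on $[-R_2,R_2]$ and is at most $|sx|/\alpha$ elsewhere. By (5), the error is negligible whenever $|s|\le n^2/w(R_2)$.

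**Step 2: $f$ has no knot in $[-R_0,R_0]$.** Suppose it has one. We define a spline $f^{(1)}$ in two cases.

* Suppose $f$ has at least six knots in $(-R_1,R_1)$. Keep $f$ on $|x|\ge R_1$, set it to zero on $|x|\le R_1-1$, and interpolate linearly. This adds at most four knots, so $f^{(1)}\in\mathcal S_{m-2}$.
* Otherwise, choose an integer $a\in(R_0,R_1]$ such that no knot has $a-1<|x|<a$. Let $\ell_\pm$ be the affine pieces of $f$ on $\pm[a-1,a]$. Set $f^{(1)}=f-\ell_\pm$ on $\pm[a,\infty)$, and $f^{(1)}=0$ in between. This deletes all knots in $(-a,a)$ and adds none. By (b), the change at atoms with $|j|>a$ is negligible.

By (F4), $U$ falls by at most $\gamma\lambda/4+o(1)$ in either case. By (F2), some $j\in(R_1,R_2]$ has $Z_j^2\ge\gamma\lambda$ and no knot of $f$ in $(j-2,j)$. By (b), $f^{(1)}$ is negligible at $j$. Hence $f^{(2)}=f^{(1)}+e_j$ satisfies
$$U(t,f^{(2)})\ge U(t,f)+3\gamma\lambda/4-o(1).$$
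If $f^{(2)}\in\mathcal S_{m-1}$, this is a contradiction by Lemma 2.

Otherwise we are in the second case, $f$ has $m$ distinct knots, and exactly one knot $b$ was deleted. Then
$$f^{(2)}=f-\ell_--\kappa(x-b)_++e_j,\qquad\text{where }\ell_+-\ell_-=\kappa(x-b).$$
By (b), $\kappa$ and the slope of $\ell_-$ are $O(\sqrt n/w(R_2))$, and so is the slope of $e_j$. Exactly one neuron has its knot at $b$, and its slopes are at most $|\kappa|/(1-\alpha)$ in absolute value. Replace it by the multiple of $\varphi(x-j+1)$ that has the same slope change as $e_j$.

The new network differs from $f^{(2)}$ by an affine function of slope $O(\sqrt n/w(R_2))$. By Step 1, the neuron at $b_0$ removes this difference with negligible error. We again have a contradiction.

**Step 3: the remaining instruments are irrelevant.** By Step 2, $f=\beta^\top z$ on $[-R_0,R_0]$, where $z(x)=(1,x)^\top$. Define
$$V=n^{-1/2}\sum_i\rho_i(t^*)z_i,\qquad W=n^{-1/2}\sum_ih_iz_i,\qquad G=n^{-1}\sum_{|X_i|\le R_0}\omega_iz_iz_i^\top.$$
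By Step 1, Lemma 3(i) applies to both coordinates of $z$, up to negligible errors. By (5), atoms beyond $R_0$ contribute $o(1)$ to these equations. Thus
$$nG\beta=\sqrt n\,\big(V+(t-t^*)W\big)+o(1).$$

By construction $\mathbb E[hz]=0$, and also $\mathbb E[\rho(t^*)\mid X]=0$. So $(V,W)$ converges in law to a pair of independent, nondegenerate, centered Gaussian vectors.

Fix any $\delta_n\to0$. Uniformly over pilots with $|\tilde\theta-\theta^*|\le\delta_n$, the matrix $G$ converges in probability to the positive definite matrix $\Gamma=\mathbb E[\rho(t^*)^2zz^\top]$. Therefore
$$\Phi(f)=\sqrt n\,W^\top\beta=W^\top\Gamma^{-1}V+o_p(1),$$
uniformly over these pilots, over $|t-t^*|\le\Delta$, and over best responses.

The limit law of $W^\top\Gamma^{-1}V$ has no atom at zero. So, with probability tending to one, all these values of $\Phi$ have one sign and stay away from zero. Lemma 3(ii) gives $|\hat t-t^*|\ge\Delta$, and both bounds follow.

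This covers consistent pilots. For fixed points, take $\delta_n=n^{-1/4}$. Either $|\hat\theta-\theta^*|>\delta_n$, which already gives the bounds, or the argument above applies. ∎

### Proof of Theorem 4

Give $\mathbb R^{\mathcal X}$ the inner product $\langle u,v\rangle=\mathbb E[u(X)v(X)]$. Let $\mathcal C$ be the closure of $\mathcal F$, and define the seminorm
$$\mathcal N(z)=\max\{\langle z,f\rangle:f\in\mathcal C,\ \|f\|=1\}.$$
Then $\mathcal N(z)=\|z\|$ exactly when $z\in\mathcal C$.

Under $P_h$, define $Z_n$ by $\langle Z_n,f\rangle=n^{-1/2}\sum_iS_if_i$. It converges in law to a standard Gaussian vector. The empirical frequencies converge, and $\omega_i\to1$ uniformly in probability. Optimizing over the scale of $f$ therefore gives, uniformly over bounded $s$,
$$Q(2s/\sqrt n)=\mathcal N(Z_n-sh)^2+o_p(1).$$
Taking multiples of $h$ as critics in $Q(\hat\theta)\le Q(0)=O_p(1)$ shows that $\hat s=\sqrt n\,\hat\theta/2=O_p(1)$. On this scale, the maximum likelihood estimator is $s_n+o_p(1)$, where $s_n=\langle Z_n,h\rangle/\|h\|^2$.

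If $\mathcal C$ is linear, then $\mathcal N(Z_n-sh)^2$ equals $\|h\|^2(s-s_n)^2$ plus a term free of $s$. Hence $\hat s=s_n+o_p(1)$, and ESPRM is efficient.

Conversely, suppose ESPRM is efficient at every $P_h$. Let $\Pi_h$ be the orthogonal projection onto $h^\perp$. From $Q(\hat\theta)\le Q(0)$ we get $\mathcal N(\Pi_hZ_n)\le\mathcal N(Z_n)+o_p(1)$. The Gaussian limit has full support, so by continuity
$$\mathcal N(\Pi_hz)\le\mathcal N(z)\qquad\text{for all }z\text{ and all nonzero }h\in\mathcal C.\tag{6}$$

Let $u\in\mathcal C$ be nonconstant. The plane $E=\operatorname{span}(1,u)$ lies in $\mathcal C$. Let $R$ rotate $E$ by an angle $\vartheta$ and fix $E^\perp$. Given $z$ and a large integer $k$, a suitable $\Pi_h$ with $h\in E$ turns the $E$-component of $z$ by $\vartheta/k$ and shrinks it by $\cos(\vartheta/k)$, leaving the other component unchanged.

Apply (6) to $k$ such steps and let $k\to\infty$. Since $\cos^k(\vartheta/k)\to1$, we get $\mathcal N(Rz)\le\mathcal N(z)$. The same holds for $R^{-1}$. So $R$ preserves both $\mathcal N$ and the norm, and hence $R\mathcal C=\mathcal C$.

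Choose $R$ so that $Ru$ is constant. For any $v\in\mathcal C$, we then have $Rv+Ru\in\mathcal C$, and therefore $v+u\in\mathcal C$. For constant $u$ this holds by assumption. Thus $\mathcal C$ is linear. ∎

### Proof of Theorem 5

Let $s_i=\operatorname{sign}\psi_i$ and let $\sigma$ be the logistic function. Then $\rho_i(\theta)=-2\psi_i\sigma(-s_i\theta^\top h_i)$. Maximizing over each $f_i$ separately gives
$$Q(\theta)=\sum_i\frac{\rho_i(\theta)^2}{\rho_i(\tilde\theta)^2}=\sum_i\frac{\sigma(-s_i\theta^\top h_i)^2}{\sigma(-s_i\tilde\theta^\top h_i)^2},$$
in which the weights $|\psi_i|$ have cancelled. At an interior fixed point,
$$0=\nabla Q(\hat\theta)=2\,\nabla_\theta\sum_i\log\sigma(-s_i\theta^\top h_i)\Big|_{\theta=\hat\theta}.$$
So $-\hat\theta$ is a stationary point of the concave log-likelihood $\theta\mapsto\sum_i\log\sigma(s_i\theta^\top h_i)$, and hence a maximizer. ∎
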